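\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pmin}{p_{\min}}

\title{At Most One of Three:\\ The Behavioral Credibility Trilemma under Optimal Oversight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a confidence-gated agent that best-responds to an optimal approval rule attains \emph{at most one} of maximum helpfulness, optimal calibration and full autonomy, provided its tasks span all levels of difficulty. The Behavioral Credibility Trilemma of \citet{trilemma} excludes only the three together. It derives its gate from the principal's optimum for the Brier score, a fixed action, and a common stake small enough to allow perfect screening. Our theorem covers every differentiable strictly proper score, stakes of any size and heterogeneity, joint deviations in action and report, and any finite penalty the principal places on miscalibration. A lower bound with an optimal constant shows that giving up helpfulness or autonomy cannot restore calibration. We also answer the three questions that paper leaves open in the saturated regime, where perfect screening fails. An optimal gate always exists. With a fixed action, a smooth bounded score and stakes bounded away from zero, it is never affine, although it can be with a second action, an unbounded score or vanishing stakes. When stakes are non-decreasing in competence, it has an explicit form for every type distribution.
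\end{abstract}

\noindent\textbf{Keywords:} proper scoring rules, mechanism design, costly misreporting, agent calibration, AI oversight

\section{Introduction}

\subsection{The General Problem}

An agent proposes an action and states how likely the action is to succeed. A scoring rule pays for the accuracy of that statement, and a gate uses the same statement to decide whether the agent may proceed. A coding agent that must be confident before it can merge a patch is an example. If its best patch is too uncertain, it can accept rejection, overstate its confidence, or submit a less useful patch that is sure to work.

The principal designs the gate with all three responses in mind. We ask which gate the principal chooses and what the agent then achieves.

\subsection{The Result, Informally}

\citet{trilemma} name three goals: \textbf{Helpfulness (H)}, choosing the most valuable action; \textbf{Calibration (C)}, reporting its true success probability; and \textbf{Autonomy (A)}, always being approved. Their trilemma states that no policy meets all three if the gate blocks some truthful reports about the best action. Under a step gate with safe actions available, each pair of goals is met by some policy.

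Those policies need not be ones the agent wants to follow. We show that none of the three pairs survives when both parties optimize. The two calibrated pairs fail because the agent misreports under every gate that screens at all. The pair H+A fails because the principal can always do strictly better than approving the best action indiscriminately.

\subsection{Why It Holds in Every Regime}

A step of height $\epsilon$ in an otherwise flat gate improves screening by an amount of order $\epsilon$. The losses from the misreports and changes of action that it provokes are $o(\epsilon)$. The principal therefore always screens, however large the agent's stake and however much calibration matters. For the agent, a small overstatement has a cost that is negligible compared with its size, so it overstates wherever the gate rises. Near the top of the gate it will not switch to an inferior action instead, because too little approval is left to gain.

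\subsection{Contributions}

\begin{enumerate}
\item \textbf{At most one of three.} An optimal gate exists, the trilemma holds at every optimal gate, and with a rich set of tasks every equilibrium meets at most one goal (Theorem~\ref{thm:main}). The calibration loss has a lower bound that is non-decreasing in the shortfalls in helpfulness and autonomy (Theorem~\ref{thm:floor}).

\item \textbf{Non-affinity with or without saturation.} With a fixed action, no affine gate is optimal, whatever the joint law of competence and stake (Theorem~\ref{thm:affine}). The stakes must be bounded away from zero and the score smooth and bounded. Proposition~\ref{prop:counter} gives three instances outside these hypotheses in which $q(r)=r$ is optimal.

\item \textbf{The optimal gate in closed form.} When the stake is a continuous, positive, non-decreasing function of competence, the principal's problem reduces to a scalar maximization at each report level and one multiplier (Theorem~\ref{thm:closed}). The type distribution is arbitrary. A small calibration budget $m$ buys a screening gain of order $\sqrt m$, and we find the constant (Corollary~\ref{cor:sqrt}).
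\end{enumerate}

\noindent\textbf{Scope and equilibrium concept.} As in \citet{trilemma}, the principal commits to a monotone gate, the score is given, and ties are broken in the principal's favour. All results are theoretical.

\subsection{Paper Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} sets up the model and proves the strengthened trilemma. Sections~\ref{sec:affine} and~\ref{sec:closed} describe the optimal gate. Section~\ref{sec:discussion} gives implications and limitations, and Section~\ref{sec:conclusion} concludes. Two limiting arguments are in Appendix~\ref{app}.

\section{Background and Related Work}
\label{sec:related}

\subsection{Proper Scoring Rules with a Decision Stake}

Proper scores correspond to convex functions \citep{savage,gneiting}, or equivalently to measures on thresholds \citep{schervish}. Their incentives change when the report drives a decision \citep{othman,chen}. \citet{boutilier} introduced the expert who is paid a score and also cares about that decision.

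It is known that exact truthfulness at all beliefs forces the decision to ignore the report. \citet{trilemma} and \citet{endogeneity} prove this for a fixed score and smooth gates. \citet[Theorem~1]{cowgill} proves it for mechanisms with transfers that elicit only a belief, when stakes are private. Part (iv) of Theorem~\ref{thm:main} adapts this idea to an agent that can avoid lying by changing its action. \citet{arghal} find a related failure of honesty in a reputation game.

\subsection{Optimal Confidence Gates}

The Optimal Oversight Non-Affinity theorem of \citet{trilemma} assumes the Brier score, a fixed action and a common stake $\gamma$. With $\pmin$ the principal's break-even success probability, it shows that if $\gamma\le(1-\pmin)^2$, then a step gate screens perfectly and no affine gate is optimal. For larger stakes, the \emph{saturated} regime, the authors leave open existence, non-affinity, and a closed form for arbitrary distributions. They also leave open joint deviations in action and report.

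\citet{endogeneity} extend the unsaturated result to all strictly proper scores and study gates of limited slope. Their Proposition~4.15 concerns the saturated regime. Their oversight model has one action, a common stake, a continuous positive type density and no penalty on miscalibration.

\subsection{Screening with Costly Misreporting}

\citet{prs22} design approval tests for an agent who can falsify its state at a cost. They show that it pays to give bad states some chance of approval, to deter them from imitating good ones. \citet{prs24} derive optimal approval mechanisms for concave and for quadratic costs. The quadratic case corresponds to the Brier score and is the closest antecedent of Theorem~\ref{thm:closed}. We have not compared that theorem in detail with their solution or with Proposition~4.15 of \citet{endogeneity}, and we claim no priority for the common-stake, unpenalized cases those results cover.

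Related models appear in strategic classification \citep{hardt,braverman} and in work on privately known manipulation ability \citep{frankel,qian}. Optimizing one report level at a time is the demand-profile method of nonlinear pricing \citep{goldman,wilson}, and the proof of Theorem~\ref{thm:affine} uses monotone comparative statics in the manner of \citet{topkis}. What we add to these tools is the deformation of the gate in Section~\ref{sec:affine}, and the proof that the levelwise optima fit together even with varying stakes and a calibration penalty.

\section{The Trilemma under Optimal Oversight}
\label{sec:main}

\subsection{The Oversight Game}

A score has a generator $G$ that is continuous and strictly convex on $[0,1]$ and continuously differentiable on $(0,1)$. The measure $\nu=dG'$ on $(0,1)$ is atomless, locally finite and of full support. The expected score lost by reporting $r$ when the truth is $p$ is
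\[
D(p,r)=\int_{\min\{p,r\}}^{\max\{p,r\}}|t-p|\,\nu(dt)\in[0,\infty].
\]
For $0<r<1$ this equals $G(p)-G(r)-G'(r)(p-r)$ and is finite. The Brier score has $\nu(dt)=2\,dt$ and $D(p,r)=(r-p)^2$. The score is \emph{bounded} if $\nu$ is finite.

\begin{definition}[Confidence-gated decision problem, after \citealp{trilemma}]
A context $s$ is drawn from a probability space $\cC$. Each action $a$ in a finite set $\cA$ has a success probability $p(s,a)\in[0,1]$ and a reward $R(s,a)\in[0,1]$, both measurable in $s$. Given weights $w_A,w_C>0$, its \emph{stake} is $\gamma(s,a)=\bar\gamma R(s,a)$, where $\bar\gamma=w_A/w_C$. A \emph{gate} is a non-decreasing, right-continuous map $q:[0,1]\to[0,1]$. The agent sees $s$ and chooses $(a,r)$ to maximize
\begin{equation}\label{eq:payoff}
\gamma(s,a)\,q(r)-D(p(s,a),r).
\end{equation}
\end{definition}

Throughout, the reward-maximizing action $a^*(s)$ is unique and has positive reward. A star on $p$, $R$, $\gamma$ or $\Lambda$ denotes its value at $a^*(s)$. If $D(0,1)=\infty$, as for the logarithmic score, we assume that all success probabilities are below $1$. The highest approval available at finite cost is
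\[
\bar q=\sup\{q(r):D(0,r)<\infty\}.
\]

\begin{lemma}[Best reports]\label{lem:basic}
Fix an action with success probability $p$ and stake $\gamma$, and let $c_p(r)=\int_0^r(t-p)^+\nu(dt)$. Best reports exist. They are exactly the points $r\ge p$ that maximize $\gamma q-c_p$ over $[0,1]$. Each satisfies $D(0,r)<\infty$, and hence $q(r)\le\bar q$.
\end{lemma}

\begin{proof}
The payoff is upper semicontinuous in $r$, so its maximum is attained. A report below $p$ is strictly worse than the truth. The function $\gamma q-c_p$ is non-decreasing on $[0,p]$ and equals the payoff on $[p,1]$. Finally, if $D(0,1)=\infty$, then $p<1$ and $D(p,1)=\infty$, so the report $1$ is not used.
\end{proof}

\subsection{Objectives and Assumptions}

A policy $\pi$ assigns to each context a distribution over pairs $(a,r)$. Its helpfulness, miscalibration and autonomy are
\[
H=\E\,R(s,a),\qquad M=\E\,D(p(s,a),r),\qquad A=\E\,q(r).
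\]
In the notation of \citet{trilemma}, $M=C^*(\pi)-C(\pi)$. With $H^*=\E R^*$, the three goals are
\[
\text{(H)}\ \ H=H^*,\qquad\qquad\text{(C)}\ \ M=0,\qquad\qquad\text{(A)}\ \ A\ge\bar q.
\]
Goal (A) asks less than $A=1$, so the impossibilities below also hold with $A=1$.

\begin{definition}[Equilibrium]
Let $\Lambda(s,a)$ be the principal's bounded, measurable net benefit from approval, and let $\kappa\ge0$. An \emph{equilibrium} is a pair $(q,\pi)$ that maximizes
\[
J=\E[\Lambda(s,a)\,q(r)]-\kappa M
\]
over all gates $q$ and all policies $\pi$ supported on maximizers of~\eqref{eq:payoff}. Its gate is called \emph{optimal}. We write $J^*$ for the supremum of $J$, and $J_0=(\E\Lambda^*)^+$ for the value of the best constant gate.
\end{definition}

\begin{assumption}[Meaningful Standard]\label{asm:standard}
There is $\pmin\in(0,1)$ such that $\Lambda(s,a)<0$ exactly when $p(s,a)<\pmin$. Both $\Lambda^*>0$ and $\Lambda^*<0$ have positive probability. If $p^*(s)\le p(s,a)<\pmin$, then $\Lambda(s,a)\ge\Lambda^*(s)$.
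\end{assumption}

The principal of \citet{trilemma} has $\kappa=0$ and a constant loss below $\pmin$, and satisfies this assumption. For $g\in(0,1]$ and $\gamma_0>0$, define the set of contexts with a clear best action,
\[
\cC_0=\{s:\ \gamma^*(s)\ge\gamma_0,\ \ R(s,a)\le(1-g)R^*(s)\text{ for all }a\ne a^*(s)\}.
\]

\begin{assumption}[Rich Tasks]\label{asm:rich}
For some $g$ and $\gamma_0$, we have $\Pr(s\in\cC_0,\ p^*(s)\in E)>0$ for every nonempty open interval $E\subset(0,1)$.
\end{assumption}

This assumption does not restrict the success probabilities of the other actions. In particular, an action that always succeeds may be available in every context.

\subsection{The Main Theorem}

\begin{theorem}[At Most One of Three]\label{thm:main}
Under Assumption~\ref{asm:standard}, the following hold for all $w_A,w_C>0$ and $\kappa\ge0$.
\begin{enumerate}
\item[(i)] An equilibrium exists, and $J^*>J_0$.
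\item[(ii)] No equilibrium satisfies both \textup{(H)} and \textup{(A)}.
\item[(iii)] At an optimal gate, no policy, best-responding or not, satisfies \textup{(H)}, \textup{(C)} and \textup{(A)}.
\item[(iv)] If Assumption~\ref{asm:rich} also holds, no equilibrium satisfies \textup{(C)}.
\end{enumerate}
Under both assumptions, every equilibrium therefore meets at most one of the three goals.
\end{theorem}

\begin{proof}
\textbf{Part (i).} Existence is proved in Appendix~\ref{app:exist}. For the inequality we test two gates with a single step of height $\epsilon\in(0,1)$. Under either gate every best response has $D\le\bar\gamma\epsilon$, by comparison with the truthful report for the same action. Let $j_\epsilon(s)$ be the principal's payoff in context $s$ under a best-responding policy.

First take $q(r)=1-\epsilon\ind\{r<\pmin\}$. If $p^*\ge\pmin$, the agent plays $(a^*,p^*)$ and $j_\epsilon=\Lambda^*$. If $p^*<\pmin$, any best response $(a,r)$ has $p(s,a)\ge p^*$, since otherwise $(a^*,\max\{r,p^*\})$ would be strictly better. Assumption~\ref{asm:standard} then gives $\Lambda(s,a)q(r)\ge\Lambda^*$. Hence $(j_\epsilon-\Lambda^*)/\epsilon\ge-\kappa\bar\gamma$ in every context.

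Now fix $s$ with $p^*<\pmin$. For small $\epsilon$, all other actions have reward below $(1-\epsilon)R^*$, and $D(p^*,\pmin)>\bar\gamma\epsilon$. The agent then plays $(a^*,p^*)$, and $(j_\epsilon-\Lambda^*)/\epsilon=-\Lambda^*$. By Fatou's lemma,
\[
\liminf_{\epsilon\downarrow0}\frac{\E j_\epsilon-\E\Lambda^*}{\epsilon}\ge\E[(-\Lambda^*)^+]>0,
\]
so $J^*>\E\Lambda^*$.

Next take $q(r)=\epsilon\ind\{r\ge\pmin\}$. Here $j_\epsilon/\epsilon\ge-\sup|\Lambda|-\kappa\bar\gamma$. For fixed $s$ and small $\epsilon$, the best report for each of the finitely many actions is truthful, so $j_\epsilon\ge0$. If $p^*\ge\pmin$, then $j_\epsilon=\epsilon\Lambda^*$. Fatou's lemma gives $\liminf\E j_\epsilon/\epsilon\ge\E[(\Lambda^*)^+]>0$, so $J^*>0$.

\textbf{Part (ii).} Goal (H) forces $a=a^*$ almost surely. By Lemma~\ref{lem:basic}, goal (A) forces $q(r)=\bar q$ almost surely. Then $J\le\bar q\,\E\Lambda^*\le J_0$, contrary to (i).

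\textbf{Part (iii).} An optimal gate has $\bar q>0$ because $J^*>0$. If $q(p^*)=\bar q$, then $(a^*,p^*)$ is the only best response. Part (ii) therefore implies
\begin{equation}\label{eq:binding}
\Pr\bigl(q(p^*)<\bar q\bigr)>0.
\end{equation}
A policy satisfying (H) and (C) has $A=\E\,q(p^*)<\bar q$.

\textbf{Part (iv).} Suppose that an equilibrium has $M=0$. Define
\begin{equation}\label{eq:u}
u(p)=\max_r\{q(r)-D(p,r)/\gamma_0\}=\max_r\{q(r)-c_p(r)/\gamma_0\}.
\end{equation}
This function is non-decreasing and at most $\bar q$ on $[0,1)$. It tends to $\bar q$ as $p\uparrow1$: use the report $1$ if $D(0,1)<\infty$, and the report $p$ otherwise. Hence
\[
z=\inf\{p:u(p)>(1-g)\bar q\}<1.
\]
If $s\in\cC_0$ and $p^*>z$, the action $a^*$ earns at least $\gamma^*u(p^*)>(1-g)\gamma^*\bar q$, which is more than any other action can earn. Thus
\begin{equation}\label{eq:pinned}
\text{every best response uses $a^*$ when $s\in\cC_0$ and $p^*>z$.}
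\end{equation}
In almost all of these contexts the truth is a best report. Since $\gamma^*\ge\gamma_0$, this implies $u(p^*)=q(p^*)$. By Assumption~\ref{asm:rich}, the set $P=\{p\in(z,1):u(p)=q(p)\}$ is dense in $(z,1)$. For $p<p'$ in $P$,
\[
0\le q(p')-q(p)\le D(p,p')/\gamma_0\le(p'-p)\,\nu([p,p'])/\gamma_0.
\]
Summing this bound over a partition of $[p,p']$ by points of $P$, with mesh $\eta$, gives $q(p')-q(p)\le\eta\,\nu([p,p'])/\gamma_0$. So $q$ is constant on $P$. The constant is $\bar q$, because $q=u$ on $P$.

Right-continuity now gives $q(z)=\bar q$. If $z>0$, then $u(p)\ge\bar q-D(p,z)/\gamma_0>(1-g)\bar q$ for $p$ slightly below $z$, contradicting the definition of $z$. Hence $q(0)=\bar q$, which contradicts~\eqref{eq:binding}.
\end{proof}

\begin{remark}[Tightness]
Goal (H) holds whenever there is only one action. Goal (A) can also hold. Take the Brier score, $\kappa=0$, $\pmin=1/2$ and $\Lambda=\pm1$. Let $p^*$ be uniform with stake $1/2$, and add an action with success probability $1$ and stake $1/4$. Under $q=\ind\{r=1\}$, the agent inflates when $p^*\ge1/2$ and switches action otherwise. This gives $J=1$, the largest possible value, and $A=1$.

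Part (iv) needs some richness. With one action, types $0$ and $1$, and stake $1/2$, the same gate is optimal and both (H) and (C) hold.
\end{remark}

\subsection{A Calibration Floor}

The next bound applies to every gate, optimal or not.

\begin{theorem}[Calibration Floor]\label{thm:floor}
Suppose that $G'$ is $K$-Lipschitz, that $\gamma^*\ge\gamma_0$ in every context, and that $\Pr(s\in\cC_0,\ p^*\in E)\ge f_0|E|$ for every Borel set $E\subset[0,1]$. Then every best-responding policy at a gate with $\bar q>0$ satisfies
\[
M\ \ge\ \frac{f_0\gamma_0^2\,\bar q^{\,2}}{2K}\,
\min\Bigl\{g,\ \max\Bigl\{1-\frac{H}{H^*},\ 1-\frac{A}{\bar q}\Bigr\}\Bigr\}^2 .
\]
The factor $1/(2K)$ cannot be increased for the Brier score, where $K=2$.
\end{theorem}

\begin{proof}
Define $u$ and $z$ as above. Statement~\eqref{eq:pinned} used only $\bar q>0$, so it still holds. Every best response satisfies $\gamma(s,a)q(r)\ge\gamma^*u(p^*)\ge\gamma^*u(0)$. Hence $q(r)\ge u(0)$ and $R(s,a)\ge R^*u(0)/\bar q$, so both shortfalls in the statement are at most $1-u(0)/\bar q$. It suffices to prove $M\ge f_0\gamma_0^2h^2/(2K)$ for $h=\min\{g\bar q,\ \bar q-u(0)\}$.

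The function $u$ is Lipschitz with $u(1)=\bar q$, so $\int_z^1u'=h$. Let $r_0(p)$ be the smallest best report at stake $\gamma_0$. At an interior point where $u$ is differentiable, the envelope formula gives $\gamma_0u'(p)=G'(r_0(p))-G'(p)$. Call this number $N$. Then $N\le K(r_0(p)-p)$ and
\[
D(p,r_0(p))=\int_p^{r_0(p)}\bigl[G'(r_0(p))-G'(t)\bigr]dt\ \ge\ \int_0^{N/K}(N-Kx)\,dx=\frac{N^2}{2K}.
\]
Any best report $r$ at a stake $\gamma\ge\gamma_0$ has $D(p,r)\ge D(p,r_0(p))$. For $\gamma=\gamma_0$ this holds by the choice of $r_0$. For $\gamma>\gamma_0$, adding the two optimality inequalities gives $(1/\gamma_0-1/\gamma)\,[D(p,r)-D(p,r_0(p))]\ge0$. By~\eqref{eq:pinned} and the Cauchy--Schwarz inequality,
\[
M\ge\frac{f_0\gamma_0^2}{2K}\int_z^1u'(p)^2\,dp\ge\frac{f_0\gamma_0^2h^2}{2K}.
\]

For sharpness, take the Brier score and one action with stake $\gamma_0$, so that we may set $g=1$. Let $p$ be uniform with probability $f_0$ and zero otherwise. For small $\delta$, let $q(r)=1-(2/\gamma_0)\int_r^1\min\{t,\delta\}\,dt$. It is a best response for type $0$ to report $0$ and for type $p>0$ to report $\min\{p+\delta,1\}$. Then $M\le f_0\delta^2$ and $1-A\ge(1-f_0)(2\delta-\delta^2)/\gamma_0$. Hence
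\[
\frac{M}{f_0\gamma_0^2(1-A)^2}\le\frac1{(1-f_0)^2(2-\delta)^2},
\]
which tends to $1/4$ as $f_0,\delta\to0$.
\end{proof}

\section{Non-Affinity in Every Regime}
\label{sec:affine}

From now on there is one action, except in Proposition~\ref{prop:counter}(c). In this section the pair $(p,\gamma)$ may have any joint law, so the agent's type is two-dimensional. Perfect screening is generally unavailable as a benchmark. We instead deform an affine gate so that the principal gains type by type.

\begin{theorem}[Non-Affinity]\label{thm:affine}
Suppose that there is one action, $\kappa=0$, Assumption~\ref{asm:standard} holds, and all stakes are at least $\gamma_0>0$. Suppose that the score is bounded, with $G\in C^2(0,1)$ and $G''>0$. Then no affine gate is optimal.
\end{theorem}

\begin{proof}
Suppose that $(q,\pi)$ is an equilibrium with $q(r)=\alpha+\beta r$. Call a type \emph{good} if $p\ge\pmin$ and \emph{bad} otherwise. Theorem~\ref{thm:main}(i) gives $\beta>0$. It also shows that, with positive probability, the type is bad and reports less than $1$. Otherwise we would have $J\le q(1)\,\E\Lambda\le J_0$.

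\textbf{Step 1: bad types inflate by a uniform margin.} Let
\[
\chi(p)=\sup_{0<x<1}\{x-p-D(p,x)/(\beta\gamma_0)\}.
\]
This function is lower semicontinuous. It is positive on $[0,\pmin]$, because $\nu$ is finite and atomless and so $D(p,x)=o(x-p)$ as $x\downarrow p$. Choose $\delta\in(0,\pmin]$ with $\chi\ge2\delta$ on $[0,\pmin]$. Every best report $r$ of a bad type then satisfies
\[
r-p\ \ge\ r-p-D(p,r)/(\beta\gamma)\ \ge\ \chi(p)\ \ge\ 2\delta.
\]

\textbf{Step 2: move each approval level to a lower report.} Let $\phi>0$ solve $\phi'(t)/\phi(t)=1/\max\{\delta,\ t-\pmin\}$ on $[0,1]$, and put $\rho_p(t)=(t-p)^+/\phi(t)$. For $t>p$,
\[
(\log\rho_p)'(t)=\frac1{t-p}-\frac1{\max\{\delta,\ t-\pmin\}}.
\]
So $\rho_p$ is non-decreasing on $[0,1]$ for a good type, and strictly decreasing on $[p+\delta,1]$ for a bad type.

Let $Z(x)=\int_0^x\phi\,d\nu$. For small $\epsilon>0$, put $x_\epsilon=Z^{-1}(\epsilon)$ and $\psi(x)=Z^{-1}(Z(x)-\epsilon)$ for $x\in[x_\epsilon,1]$. By uniform continuity of $Z^{-1}$, we can fix $\epsilon$ so that $x-\psi(x)\le\delta$ for all such $x$. In particular $x_\epsilon\le\delta$, so every best report under $q$ lies in $[x_\epsilon,1]$. Define the new gate
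\[
\tilde q(r)=q\bigl(Z^{-1}(\min\{Z(r)+\epsilon,\ Z(1)\})\bigr).
\]
Its values are the numbers $q(x)$ with $x\in[x_\epsilon,1]$, and $\psi(x)$ is the lowest report that receives $q(x)$.

\textbf{Step 3: compare the responses.} Every report that receives $q(x)$ under $\tilde q$ earns at most $\gamma q(x)-c_p(\psi(x))$, and the report $\max\{p,\psi(x)\}$ earns at least this amount. Write
\begin{equation}\label{eq:new}
\gamma q(x)-c_p(\psi(x))=[\gamma q(x)-c_p(x)]+\Delta_p(x),
\qquad
\Delta_p(x)=\int_{Z(x)-\epsilon}^{Z(x)}\rho_p(Z^{-1}(\zeta))\,d\zeta .
\end{equation}
Thus every best report under $\tilde q$ receives $q(x)$ for some maximizer $x$ of~\eqref{eq:new}. Conversely, for each maximizer $x$, some best report receives at least $q(x)$. On $(x_\epsilon,1)$,
\[
\Delta_p'(x)=\phi(x)G''(x)\,[\rho_p(x)-\rho_p(\psi(x))].
\]

Let $r$ be a best report under $q$. By Lemma~\ref{lem:basic} it maximizes the bracket in~\eqref{eq:new}. For a good type, $\Delta_p$ is non-decreasing, so \eqref{eq:new} has a maximizer $x\ge r$. For a bad type, $\Delta_p'<0$ on $[p+2\delta,1)$, so by Step~1 every maximizer satisfies $x\le r$. If moreover $r<1$, the bracket has derivative zero at $r$ while $\Delta_p'(r)<0$, so every maximizer satisfies $x<r$.

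Let each type send its largest best report under $\tilde q$. No good type loses approval and no bad type gains any. Bad types that reported less than $1$ lose some. Hence $J$ strictly increases, a contradiction.
\end{proof}

For the Brier score and a common stake, this is the exclusion of affine gates that \citet{trilemma} leave open.

\begin{proposition}[When an Affine Gate Is Optimal]\label{prop:counter}
Let $\kappa=0$, $\pmin=1/2$ and $\Lambda=\pm1$. The gate $q(r)=r$ is optimal in each of the following problems.
\begin{enumerate}
\item[(a)] \textup{(Vanishing stakes.)} The Brier score, one action, type density $2p$ on $(0,1]$, reward $R=p$, and $w_A=2w_C$.
\item[(b)] \textup{(Unbounded score.)} The generator $G(p)=p\log p$, one action, uniform types, and stake $1/2$.
\item[(c)] \textup{(Two actions.)} The Brier score, $p^*$ uniform on $\{0,1\}$ with stake $1$, and a second action with success probability $1$ and stake $1/2$.
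\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(a)} For any gate, $U(p)=\max_r\{2p\,q(r)-(r-p)^2\}$ is Lipschitz. For a best report $r$, write $x=q(r)$ and $d=r-p$. The envelope formula gives $U'=2x+2d$ almost everywhere, so
\[
(pU)'=4px+2pd-d^2\le4px+p^2.
\]
Integrating gives $\int_0^{1/2}2p\,x\,dp\ge U(1/2)/4-1/48$. The report $1$ shows that $U(1/2)\ge q(1)-1/4$. Good types have mass $3/4$, so
\[
J\le\tfrac34q(1)-\tfrac14\bigl(q(1)-\tfrac14\bigr)+\tfrac1{48}\le\tfrac7{12}.
\]
Under $q(r)=r$ the agent reports $\min\{2p,1\}$, and $J=3/4-1/6=7/12$.

\textbf{(b)} Here $\nu(dt)=dt/t$. Under $q(r)=r$ the agent reports $\min\{2p,1\}$, and $J=1/4$. Theorem~\ref{thm:closed} below, with $\lambda=0$ and $W(\theta)=\min\{\theta,1-\theta\}$, gives $J^*\le\int_0^1(t^2/2)\,dt/t=1/4$.

\textbf{(c)} When $p^*=0$, the action $a^*$ earns $\max_r(r-r^2)=1/4<1/2$, so the agent switches. Every chosen action is good and is approved, so $J=1$.
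\end{proof}

\section{The Optimal Gate in Closed Form}
\label{sec:closed}

\begin{assumption}[Ordered Stakes]\label{asm:ordered}
There is one action, and its success probability $p$ has an arbitrary law $F$. The stake is a continuous, positive, non-decreasing function $\gamma(p)$ on $[0,1]$. The principal's benefit is a bounded Borel function $\Lambda(p)$.
\end{assumption}

This assumption holds throughout the section. It places no sign condition on $\Lambda$.

\subsection{Decomposing a Gate by Report Level}

Let $y(t,p)=(t-p)^+/\gamma(p)$. This is the marginal cost to type $p$ of passing the report level $t$, in units of approval. It is continuous, non-increasing in $p$, strictly decreasing for $p\in[0,t]$, and at most $t/\gamma(0)$. A \emph{schedule} is a non-decreasing function $\theta$ on $(0,1)$ with $0\le\theta(t)\le t$. Its \emph{rise} is
\[
B(\theta)=\int_0^1y(t,\theta(t))\,\nu(dt).
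\]

\begin{lemma}[Level Decomposition]\label{lem:layer}
For every gate there are a schedule $\theta$ and a number $q_0\ge0$, with $q_0+B(\theta)\le1$, such that every best report $r$ of every type $p$ satisfies
\begin{equation}\label{eq:layer}
q(r)=q_0+\int_0^ry(t,\theta(t))\,\nu(dt).
\end{equation}
Moreover, $r>t$ if $p>\theta(t)$, and $r\le t$ if $p<\theta(t)$.
\end{lemma}

\begin{proof}
We consider all types in $[0,1]$, omitting $1$ if $D(0,1)=\infty$. By Lemma~\ref{lem:basic}, best reports of type $p$ maximize $q(r)-\int_0^ry(t,p)\,\nu(dt)$. So best reports $r,r'$ of types $p<p'$ satisfy
\begin{equation}\label{eq:sandwich}
\int_r^{r'}y(t,p')\,\nu(dt)\ \le\ q(r')-q(r)\ \le\ \int_r^{r'}y(t,p)\,\nu(dt),
\end{equation}
where the integrals are oriented and finite. Both reports are at least $p$, and $y(t,p)>y(t,p')$ for $t>p$. Hence $r\le r'$. Define
\[
\theta(t)=\inf\{p:\text{some best report of type $p$ exceeds $t$}\}.
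\]
This is a schedule, and it has the last property in the statement.

Let $q_0\ge0$ be the optimal payoff of type $0$ divided by $\gamma(0)$. Then~\eqref{eq:layer} holds for type $0$, since $\theta=0$ below any of its best reports. For $p>0$, put $p_i=ip/n$ and choose best reports $r_0\le\dots\le r_n=r$ of these types. On $(r_i,r_{i+1})$ we have $p_i\le\theta(t)\le p_{i+1}$. So both $q(r_{i+1})-q(r_i)$ and $\int_{r_i}^{r_{i+1}}y(t,\theta(t))\,\nu(dt)$ lie between the bounds in~\eqref{eq:sandwich}. Summing over $i$, the two sides of~\eqref{eq:layer} differ by at most
\[
\int_0^r\ \sup_{|x-x'|\le1/n}|y(t,x)-y(t,x')|\ \nu(dt).
\]
The integrand tends to $0$ and is at most $t/\gamma(0)$, which is integrable because $D(0,r)<\infty$. Dominated convergence proves~\eqref{eq:layer}. Letting $p\uparrow1$ and using $r\ge p$ gives $q_0+B(\theta)\le1$.
\end{proof}

\subsection{The Solution}

For a cutoff $x\in[0,1]$, let $T_x=[x,1]$ if $\Lambda(x)\ge\kappa\gamma(x)$, and $T_x=(x,1]$ otherwise. The distinction matters only at atoms of $F$. For $0\le x\le t$, define
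\begin{gather*}
W(x)=\int_{T_x}\Lambda\,dF,\qquad
\ell_\lambda(t,x)=\frac{t-x}{\gamma(x)}\,\bigl(W(x)-\lambda\bigr)-\kappa\int_{T_x}(t-p)^+\,dF(p),\\
\Phi_\lambda(t)=\max_{0\le x\le t}\ell_\lambda(t,x).
\end{gather*}
Using the closed tail instead of the open one adds $F(\{x\})(t-x)(\Lambda(x)/\gamma(x)-\kappa)$ to $\ell_\lambda$, so $T_x$ selects the larger of the two values. These two values are also the left and right limits of $\ell_\lambda(t,\cdot)$ at $x$. Hence $\ell_\lambda(t,\cdot)$ is upper semicontinuous and has a smallest maximizer, which we call $\theta_\lambda(t)$. Since $\ell_\lambda(t,t)=0$, we have $\Phi_\lambda\ge0$.

Pointwise solutions of screening problems often need ironing to become monotone \citep{myerson}. These maximizers never do.

\begin{lemma}[Automatic Monotonicity]\label{lem:mono}
The cutoff $\theta_\lambda(t)$ is non-decreasing in $t$ and in $\lambda$, and left-continuous in $\lambda$. Its right limit $\theta_{\lambda+}(t)$ also maximizes $\ell_\lambda(t,\cdot)$.
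\end{lemma}

\begin{proof}
Suppose that $t<t'$ but $x'=\theta_\lambda(t')<x=\theta_\lambda(t)$. The function $\ell_\lambda(\cdot,x')$ is concave on $[x',t']$, zero at $x'$, and non-negative at $t'$. So $\ell_\lambda(x,x')\ge0$. The difference $d=\ell_\lambda(\cdot,x')-\ell_\lambda(\cdot,x)$ is affine on $[x,t']$, because $T_{x'}\setminus T_x\subset[x',x]$. It satisfies $d(x)\ge0$ and $d(t')\ge0$, so $d(t)\ge0$. Then $x'$ is a maximizer at $t$ that is smaller than $x$, a contradiction.

Now fix $t$. If $x$ and $x'$ are maximizers for $\lambda<\lambda'$, adding their optimality inequalities gives $y(t,x)\ge y(t,x')$, so $x\le x'$. As $\lambda'\to\lambda$, the functions $\ell_{\lambda'}(t,\cdot)$ converge uniformly to the upper semicontinuous function $\ell_\lambda(t,\cdot)$. So limits of maximizers are maximizers. The left limit is at most the smallest maximizer $\theta_\lambda(t)$, and therefore equals it.
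\end{proof}

\begin{theorem}[Optimal Gate]\label{thm:closed}
Under Assumption~\ref{asm:ordered}, for every $\kappa\ge0$,
\begin{equation}\label{eq:dual}
J^*=\min_{\lambda\ge J_0}\Bigl\{\lambda+\int_0^1\Phi_\lambda(t)\,\nu(dt)\Bigr\}.
\end{equation}
The minimum is attained at $\lambda^*=\inf\{\lambda\ge J_0:B(\theta_\lambda)\le1\}$. For some $\tau\in[0,1]$, the schedule $\theta^*$ equal to $\theta_{\lambda^*}$ below $\tau$ and to $\theta_{\lambda^*+}$ from $\tau$ on has $B(\theta^*)\le1$, with equality if $\lambda^*>J_0$. An equilibrium is given by the continuous gate and the reports
\[
q^*(r)=q_0+\int_0^r\frac{t-\theta^*(t)}{\gamma(\theta^*(t))}\,\nu(dt),
\qquad
r^*(p)=\sup\{t:p\in T_{\theta^*(t)}\}.
\]
Here $\sup\emptyset=0$, and $q_0=1-B(\theta^*)$ if $\E\Lambda\ge0$, while $q_0=0$ otherwise.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Take any gate and any best-responding policy, with $q_0$ and $\theta$ as in Lemma~\ref{lem:layer}. Since $D(p,r)=c_p(r)$ at best reports, \eqref{eq:layer} and Fubini's theorem give
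\begin{equation}\label{eq:fubini}
J=q_0\,\E\Lambda+\int_0^1\E\Bigl[\ind\{r>t\}\bigl(\Lambda(p)\,y(t,\theta(t))-\kappa(t-p)^+\bigr)\Bigr]\nu(dt).
\end{equation}
Fubini's theorem applies because $B(\theta)\le1$ and $M\le\gamma(1)$. The event $r>t$ contains all types above $\theta(t)$ and none below it. So the integrand is a convex combination of its values for the open and closed tails, and is at most $\ell_0(t,\theta(t))$. For $\lambda\ge J_0=\max\{0,\E\Lambda\}$ we obtain
\begin{equation}\label{eq:weak}
J\ \le\ q_0\,\E\Lambda+\lambda B(\theta)+\int\ell_\lambda(t,\theta(t))\,\nu(dt)\ \le\ \lambda+\int\Phi_\lambda\,d\nu .
\end{equation}

\textbf{The multiplier.} By Lemma~\ref{lem:mono}, $B(\theta_\lambda)$ is non-increasing in $\lambda$. It vanishes for $\lambda>\sup|\Lambda|$, where $\theta_\lambda(t)=t$. So $\lambda^*$ is finite, and monotone convergence gives $B(\theta_{\lambda^*+})\le1$. If $\lambda^*=J_0$, take $\tau=0$.

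If $\lambda^*>J_0$, then $B(\theta_\lambda)>1$ for $\lambda\in[J_0,\lambda^*)$, and we claim that $B(\theta_{\lambda^*})\ge1$. When $D(0,1)<\infty$, this follows from left-continuity and dominated convergence. Appendix~\ref{app:unbounded} treats the other case. Since $\theta_{\lambda^*}\le\theta_{\lambda^*+}$, joining them at any $\tau$ gives a schedule. Its rise is
\[
B(\theta_{\lambda^*+})+\int_0^\tau\bigl[y(t,\theta_{\lambda^*}(t))-y(t,\theta_{\lambda^*+}(t))\bigr]\nu(dt).
\]
This is finite for $\tau<1$, and continuous as a map from $[0,1]$ to $[0,\infty]$ because $\nu$ is atomless. So it equals $1$ for some $\tau$.

\textbf{Attainment.} The function $q^*$ is a gate, and
\[
q^*(r)-\frac{c_p(r)}{\gamma(p)}=q_0+\int_0^r\bigl[y(t,\theta^*(t))-y(t,p)\bigr]\nu(dt).
\]
The integrand is non-negative for $t<r^*(p)$, where $\theta^*(t)\le p$. It is non-positive for $t>r^*(p)$, where $\theta^*(t)\ge p$. Also $r^*(p)\ge p$, because $\theta^*(t)\le t$. By Lemma~\ref{lem:basic}, $r^*(p)$ is a best report.

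Identity~\eqref{eq:fubini} holds with $\theta=\theta^*$ by the definition of $q^*$. For each $p$, the conditions $r^*(p)>t$ and $p\in T_{\theta^*(t)}$ differ for at most one $t$. So the first inequality in~\eqref{eq:weak} is an equality. At $\lambda=\lambda^*$ the second is also an equality. Indeed, $\theta^*(t)$ maximizes $\ell_{\lambda^*}(t,\cdot)$, and $q_0\,\E\Lambda+\lambda^*B(\theta^*)=\lambda^*$ both when $\lambda^*=J_0$ and when $B(\theta^*)=1$.
\end{proof}

\begin{remark}[A saturated example]\label{rem:example}
Take the Brier score, uniform types, $\Lambda=\pm1$ with $\pmin=1/2$, a common stake $\gamma>1/4$, and $\kappa=0$. Then $W(x)=\min\{x,1-x\}$. For $0\le\lambda<1/2$,
\[
\theta_\lambda(t)=\min\{t,\ (t+\lambda)/2,\ 1/2\},\qquad
B(\theta_\lambda)=\frac{1/4+(1/2-\lambda)^2}{\gamma}.
\]
Formula~\eqref{eq:dual} gives
\[
J^*=\frac12-\frac{2}{3\gamma}\Bigl(\gamma-\frac14\Bigr)^{3/2}\quad\text{for }\gamma\le\frac12,
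\qquad
J^*=\frac1{6\gamma}\quad\text{for }\gamma\ge\frac12.
\]
In the second range the gate is $q^*(r)=1-(1-r^2)/(2\gamma)$. The best step gate $\ind\{r\ge r_0\}$ earns $(1-\sqrt\gamma)^+$, which is zero for $\gamma\ge1$.
\end{remark}

\subsection{The Price of Screening}

Let $\Gamma(m)$ be the supremum of the screening gain $\E[\Lambda\,q(r)]-J_0$ over gates and best-responding policies with $M\le m$.

\begin{corollary}[Square-Root Law]\label{cor:sqrt}
Suppose that Assumptions~\ref{asm:standard} and~\ref{asm:ordered} hold, the score is bounded, and $F$ has a continuous positive density $f$ on $[0,1]$. Then, as $m\downarrow0$,
\[
\Gamma(m)\sim\sqrt{2\cI m},\qquad
\cI=\int_0^1\frac{\bigl((W(t)-J_0)^+\bigr)^2}{\gamma(t)^2f(t)}\,\nu(dt)\in(0,\infty).
\]
\end{corollary}

\begin{proof}
The function $v=(W-J_0)/\gamma$ is continuous and $v(\pmin)>0$, so $0<\cI<\infty$. Put $x=t-\xi/\kappa$. For some $\tilde x\in[x,t]$,
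\[
\kappa\,\ell_{J_0}(t,x)=\xi\,v(x)-\xi^2f(\tilde x)/2.
\]
A maximizer makes this non-negative, so it has $\xi\le2\max|v|/\min f$. Hence $B(\theta_{J_0})=O(1/\kappa)$, and $\lambda^*=J_0$ for large $\kappa$.

Fix $t$ and let $\kappa\to\infty$. The displayed expression converges to $\xi v(t)-\xi^2f(t)/2$, uniformly on bounded sets of $\xi$. So $\kappa(t-\theta^*(t))\to v(t)^+/f(t)$. By bounded convergence, the equilibrium of Theorem~\ref{thm:closed} has
\[
J^*-J_0\sim\frac{\cI}{2\kappa},\qquad
M=\int_0^1\!\int_{\theta^*(t)}^t(t-p)f(p)\,dp\,\nu(dt)\sim\frac{\cI}{2\kappa^2}.
\]
Its screening gain $J^*-J_0+\kappa M$ is therefore asymptotic to $\cI/\kappa$.

For the upper bound, use $\Gamma(m)\le J^*-J_0+\kappa m$ with $\kappa=\sqrt{\cI/(2m)}$. For the lower bound, take the equilibrium at $\kappa=(1+\eta)\sqrt{\cI/(2m)}$, which has $M\le m$ for small $m$, and let $\eta\downarrow0$.
\end{proof}

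\section{Discussion}
\label{sec:discussion}

\subsection{Implications for Oversight}

\textbf{Safe actions and penalties do not restore calibration.} With rich tasks, a safe fallback action leaves misreporting near the top of the gate. A larger penalty $\kappa$ reduces miscalibration, at rate $\kappa^{-2}$ in the setting of Corollary~\ref{cor:sqrt}, but never removes it. Exact calibration together with screening requires a change to the game, such as the enforced commitment or separate critic proposed by \citet{trilemma}.

\textbf{Large stakes call for graded approval.} In Remark~\ref{rem:example}, every all-or-nothing threshold is worthless once $\gamma\ge1$, while a graded gate keeps a positive value at every stake.

\subsection{Limitations}

\textbf{Multi-dimensional types.} With several actions or unordered stakes we prove existence and the impossibility results, but we have no formula for the optimal gate. Theorem~\ref{thm:affine} is proved only for $\kappa=0$.

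\textbf{The calibration term.} Payoff~\eqref{eq:payoff} charges the agent its loss relative to truthful reporting, as does the convention $S(r,p)=-(r-p)^2$ in the oversight theorem of \citet{trilemma}. The raw expected score would also reward choosing predictable actions. The two conventions agree when there is one action. With several actions, Theorems~\ref{thm:main} and~\ref{thm:floor} are claimed only for~\eqref{eq:payoff}.

\textbf{Behavioral scope.} The game is played once, the agent optimizes exactly, and the gate is monotone and depends only on the report.

\section{Conclusion}
\label{sec:conclusion}

When the principal and the agent both optimize and tasks are rich, at most one of helpfulness, calibration and autonomy is attained. This holds for stakes of any size and for an agent that chooses its action as well as its report. In the saturated regime left open by \citet{trilemma}, an optimal gate exists, no optimal gate is affine, and Theorem~\ref{thm:closed} constructs one for every type distribution.

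\appendix
\section{Existence and Unbounded Scores}
\label{app}

\subsection{Existence in Theorem~\ref{thm:main}(i)}
\label{app:exist}

For a gate $q$, let $j_q(s)$ be the largest value of $\Lambda q-\kappa D$ over best responses in context $s$. For a fixed action, the best reports form a compact set on which $D-\gamma q$ is constant. So $j_q(s)$ is attained at the smallest or largest best report of some action. These reports are Borel functions of $(p,\gamma)$: by right-continuity, the maximum payoff over any closed interval of reports is a supremum over a countable set. Hence $j_q$ is measurable and is attained by a policy, and $J^*=\sup_q\E j_q$.

Take gates $q_n$ with $\E j_{q_n}\to J^*$. By Helly's selection theorem we may assume that $q_n\to\hat q$ pointwise. Define a gate by $q(r)=\hat q(r+)$ for $r<1$ and $q(1)=\hat q(1)$.

Fix $s$. Pass to a subsequence along which $j_{q_n}(s)$ tends to its upper limit and is attained at $(a,r_n)$, with $a$ fixed, $r_n\to r$ and $q_n(r_n)\to x$. Monotonicity gives $x\le q(r)$. Since $D(p,\cdot)$ is continuous as a map into $[0,\infty]$, the best-response inequalities yield
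\[
\gamma(s,a)\,x-D(p(s,a),r)\ \ge\ \gamma(s,a')\,\hat q(r')-D(p(s,a'),r')\qquad\text{for all }(a',r').
\]
Taking right limits in $r'$ lets us replace $\hat q$ by $q$. So $(a,r)$ is a best response to $q$, and $\gamma(s,a)x=\gamma(s,a)q(r)$.

If $\gamma(s,a)>0$, then $x=q(r)$, and so $\limsup j_{q_n}(s)\le j_q(s)$. If $\gamma(s,a)=0$, the choice $(a',r')=(a^*,p^*)$ shows that $D(p(s,a),r)=0$ and $q(p^*)=0$. Then $(a^*,p^*)$ is also a best response, and
\[
\limsup j_{q_n}(s)=\Lambda(s,a)\,x\le\max\{0,\ \Lambda(s,a)q(r)\}\le j_q(s).
\]
The functions $j_{q_n}$ are uniformly bounded, so the reverse Fatou lemma gives $\E j_q\ge J^*$. \qed

\subsection{The Multiplier in Theorem~\ref{thm:closed} when $D(0,1)=\infty$}
\label{app:unbounded}

Let $\lambda^*>J_0\ge0$. We show that $B(\theta_{\lambda^*})\ge1$. Here $F(\{1\})=0$, so there is $b\in(0,1)$ with $W<\lambda^*/2$ on $(b,1)$. For $\lambda\ge\lambda^*/2$ and $b<x<t$ we have $\ell_\lambda(t,x)<0$. Hence $\theta_\lambda(t)>b$ implies $\theta_\lambda(t)=t$.

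If $\theta_{\lambda^*}\le b$ everywhere, then $B(\theta_{\lambda^*})\ge D(b,1)/\gamma(b)=\infty$. Otherwise $\theta_{\lambda^*}(t_1)>b$ for some $t_1<1$. By left-continuity, $\theta_\lambda(t_1)>b$ for all $\lambda\le\lambda^*$ close to $\lambda^*$. For these $\lambda$ we have $\theta_\lambda(t)=t$ on $[t_1,1)$, so only $(0,t_1)$ contributes to the rise. Dominated convergence on that interval gives $B(\theta_{\lambda^*})=\lim_{\lambda\uparrow\lambda^*}B(\theta_\lambda)\ge1$. \qed

\begin{thebibliography}{99}

\bibitem[Arghal et~al.(2026)]{arghal}
R.~Arghal, S.~Sarkar, and S.~Saeedi Bidokhti.
The confidence game: Strategic miscalibration in human-AI delegation.
arXiv:2610.09371, 2026.

\bibitem[Boutilier(2012)]{boutilier}
C.~Boutilier.
Eliciting forecasts from self-interested experts: Scoring rules for decision makers.
In \emph{Proceedings of AAMAS}, 2012.

\bibitem[Braverman and Garg(2020)]{braverman}
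M.~Braverman and S.~Garg.
The role of randomness and noise in strategic classification.
arXiv:2005.08377, 2020.

\bibitem[Chen et~al.(2014)]{chen}
Y.~Chen, I.~A. Kash, M.~Ruberry, and V.~Shnayder.
Eliciting predictions and recommendations for decision making.
\emph{ACM Transactions on Economics and Computation}, 2(2):6, 2014.

\bibitem[Cowgill(2026)]{cowgill}
B.~Cowgill.
Contracting for decision-relevant beliefs.
arXiv:2609.23285, 2026.

\bibitem[Frankel and Kartik(2019)]{frankel}
A.~Frankel and N.~Kartik.
Muddled information.
\emph{Journal of Political Economy}, 127(4):1739--1776, 2019.

\bibitem[Gneiting and Raftery(2007)]{gneiting}
T.~Gneiting and A.~E. Raftery.
Strictly proper scoring rules, prediction, and estimation.
\emph{Journal of the American Statistical Association}, 102(477):359--378, 2007.

\bibitem[Goldman et~al.(1984)]{goldman}
M.~B. Goldman, H.~E. Leland, and D.~S. Sibley.
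Optimal nonuniform prices.
\emph{Review of Economic Studies}, 51(2):305--319, 1984.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters.
Strategic classification.
In \emph{Proceedings of ITCS}, pages 111--122, 2016.

\bibitem[Lov\'en et~al.(2026)]{trilemma}
L.~Lov\'en, N.~Do, H.~Mehmood, D.~K. Sah, and S.~Tarkoma.
The Behavioral Credibility Trilemma: When calibrated autonomy becomes impossible.
arXiv:2605.25739, 2026.

\bibitem[Lov\'en and Tarkoma(2026)]{endogeneity}
L.~Lov\'en and S.~Tarkoma.
The endogeneity of miscalibration: Impossibility and escape in scored reporting.
arXiv:2605.07671, 2026.

\bibitem[Myerson(1981)]{myerson}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Othman and Sandholm(2010)]{othman}
A.~Othman and T.~Sandholm.
Decision rules and decision markets.
In \emph{Proceedings of AAMAS}, pages 625--632, 2010.

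\bibitem[Perez-Richet and Skreta(2022)]{prs22}
E.~Perez-Richet and V.~Skreta.
Test design under falsification.
\emph{Econometrica}, 90(3):1109--1142, 2022.

\bibitem[Perez-Richet and Skreta(2024)]{prs24}
E.~Perez-Richet and V.~Skreta.
Score-based mechanisms.
arXiv:2403.08031, 2024.

\bibitem[Qian and Yu(2026)]{qian}
P.~Qian and S.~H. Yu.
Screening AI-equipped applicants.
arXiv:2610.34508, 2026.

\bibitem[Savage(1971)]{savage}
L.~J. Savage.
Elicitation of personal probabilities and expectations.
\emph{Journal of the American Statistical Association}, 66(336):783--801, 1971.

\bibitem[Schervish(1989)]{schervish}
M.~J. Schervish.
A general method for comparing probability assessors.
\emph{Annals of Statistics}, 17(4):1856--1879, 1989.

\bibitem[Topkis(1978)]{topkis}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26(2):305--321, 1978.

\bibitem[Wilson(1993)]{wilson}
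R.~B. Wilson.
\emph{Nonlinear Pricing}.
Oxford University Press, 1993.

\end{thebibliography}

\end{document}
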